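# Optimal Couplings and Estimators for Correlated Symmetric Stable Random Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Zhang estimate the entropy of a signed data stream from two sets of $k$ stable projections, with indices $1$ and $1+\Delta$, generated from common random numbers. We ask which joint law of the two stable variables is best, and how small the variance can then be. We study the limit $\Delta\to0$, for estimators based on the logarithm of a ratio of two norm estimates that are scale equivariant, monotone and almost everywhere smooth.

For every $k$, every such estimator and every vector with at least three nonzero entries, no coupling has a smaller limiting variance than the derivative of the **quantile coupling**. That variance is at least $2V/k$, where $V$ is the varentropy of the data. The constant $2$ is sharp. A **softened geometric mean** has mean square error at most $(1+o(1))(2V+5.2)/k$ as $k\to\infty$, uniformly over all signed vectors and dimensions. In contrast, the estimator recommended by Li and Zhang has, in logarithmic form, unbounded variance as $\Delta\to0$ under every coupling. Its $\Delta=0$ limit converges at the rate $\sqrt{\log^3k/k}$.

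## 1 Introduction

Changes in the entropy of traffic are used to detect network anomalies, and monitoring origin-destination flows requires the entropy of a difference of two streams [14]. Such a difference has entries of both signs, and it is too long to store.

### 1.1 Signed Data Streams and Correlated Projections

Let $A\in\mathbb R^D$ be the nonzero vector accumulated by a turnstile stream. Ignoring zero entries, write

$$F_{(\alpha)}=\sum_i|A_i|^\alpha,\qquad p_i=\frac{|A_i|}{F_{(1)}},\qquad L_i=\log\frac1{p_i},$$

$$H=\sum_ip_iL_i,\qquad V=\sum_ip_i(L_i-H)^2,\qquad P_2=\sum_ip_i^2 .$$

Thus $H$ is the Shannon entropy and $V$ is the **varentropy**. Let $S(\alpha,1)$ be the law with characteristic function $e^{-|t|^\alpha}$, and put $\alpha=1+\Delta$. A **coupling** is a joint law of $Z\sim S(1,1)$ and $Z'\sim S(\alpha,1)$. Given i.i.d. pairs $(Z_{ij},Z'_{ij})$ from a coupling, one maintains

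$$x_j=\sum_iA_iZ_{ij},\qquad y_j=\sum_iA_iZ'_{ij},\qquad j=1,\dots,k .$$

Each set of samples gives an estimate of a norm [7]. Let $\Phi_1(x)$ estimate $\log\|A\|_1$, and let $\Phi_\alpha(y)$ estimate $\log\|A\|_\alpha$. The Rényi and Tsallis entropies of order $\alpha$ are then estimated by

$$\hat H_\Delta=-\frac\alpha\Delta\big(\Phi_\alpha(y)-\Phi_1(x)\big),\qquad \hat T_\Delta=\frac{1-e^{-\Delta\hat H_\Delta}}\Delta. \tag{1}$$

Both entropies tend to $H$ as $\Delta\to0$.

With independent $x$ and $y$, the variance of $\hat H_\Delta$ has order $\Delta^{-2}$. Li and Zhang [12] reduced it by generating $Z$ and $Z'$ from the same inputs to the Chambers–Mallows–Stuck (CMS) formula [1]. They examined the geometric mean estimator [9] and the fractional power estimators [10], which average $|y_j|^\gamma$. For $\gamma<1/2$ they obtained a variance bound of roughly $\Delta^{2\gamma-1}/k$. They recommended $\gamma=1/2$, a case that their analysis did not cover.

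### 1.2 Which Correlation Is Best?

The CMS formula was designed to sample one stable law at a time, so the correlation it creates between two laws is incidental. Could another coupling rescue the geometric mean? Does the best coupling depend on the data or on the estimator?

The classical theory of common random numbers favors matching quantiles when the outputs are monotone in the inputs [5, 13]. That theory does not apply here, because a norm estimate depends on $|\sum_iA_iZ_{ij}|$, which is not monotone in $Z_{ij}$ or in $|Z_{ij}|$.

### 1.3 Our Results

Call a family $\Phi_\beta$, $1\le\beta\le3/2$, **regular** if it satisfies the following conditions.

- **(R1)** $\Phi_\beta(ty)=\Phi_\beta(y)+\log t$ for $t>0$.
- **(R2)** $\Phi_\beta(y)$ depends only on $|y_1|,\dots,|y_k|$ and is nondecreasing in each.
- **(R3)** $(\beta,y)\mapsto\Phi_\beta(y)$ is $C^1$ on a relatively open set that contains $(1,y)$ for almost every $y$.

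The geometric mean, fractional power and sample quantile estimators are regular. We make three contributions.

First, **one coupling is optimal for all regular estimators**, all $k$ and all vectors with at least three nonzero entries, in the limit $\Delta\to0$ (Theorem 2). The competing couplings are arbitrary: they need not be smooth or symmetric, and they may depend on $A$.

Second, the limiting variance in this class is at least $2V/k$. We give a regular estimator whose mean square error is asymptotically at most $(2V+5.2)/k$, and we compute its leading term exactly for every vector (Theorem 1).

Third, we settle the behavior of the recommended power $\gamma=1/2$ in the limit $\Delta\to0$ (Corollary 1 and Theorem 3).

### 1.4 Related Work

For nonnegative streams, skewed projections estimate entropy with a number of counters independent of $D$ [2, 11]. Clifford and Cosma [2] pass to the limit $\alpha=1$ inside the sketch, and we borrow this idea.

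For signed streams of length $m$, Harvey, Nelson and Onak [6] obtain additive error $\epsilon$ with $\tilde O(\epsilon^{-2}\log^2m)$ words. Theorem 1 needs $O(\epsilon^{-2}(1+V))$ counters, and $V=O(\log^2D)$ always. Our counters are real numbers and our matrices are fully random; we do not study bit complexity.

Differentiating a sample along its quantile is standard in gradient estimation [4, 8]. The additional work here is the comparison with arbitrary couplings, the exact conditional variance in Lemma 1, and the resulting choice of estimator.

## 2 Our Proposed Algorithm

Let $f_\beta$ and $K_\beta$ be the density and distribution function of $S(\beta,1)$, and let $f=f_1$ be the Cauchy density. For $1\le\beta\le3/2$, these densities are positive, unimodal, jointly smooth in $(\beta,z)$, and bounded by a constant times $f$ [15]. We write $\gamma_e$ for Euler's constant. All our entropy estimators are scale invariant, so **the analysis assumes $\|A\|_1=1$**.

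### 2.1 Two Couplings of the Symmetric Stable Laws

The **quantile coupling** is $Z(\beta)=Q_\beta(Z)$, where $Q_\beta=K_\beta^{-1}\circ K_1$. Let $v=\partial_\beta Q_\beta|_{\beta=1}$. Differentiating $K_\beta(z)=\frac12+\frac1\pi\int_0^\infty e^{-t^\beta}t^{-1}\sin(tz)\,dt$ gives

$$v(z)f(z)=\frac1\pi\int_0^\infty e^{-t}\log t\,\sin(tz)\,dt,\qquad v(z)=\arctan z-z\Big(\gamma_e+\tfrac12\log(1+z^2)\Big). \tag{2}$$

The **CMS coupling** takes $u$ uniform on $(-\pi/2,\pi/2)$ and an independent standard exponential $w$, and sets

$$Z(\beta)=\frac{\sin\beta u}{(\cos u)^{1/\beta}}\Big[\frac{\cos(u-\beta u)}w\Big]^{(1-\beta)/\beta}.$$

Here $Z=Z(1)=\tan u$, and the derivative at $\beta=1$ is

$$\dot Z=v(Z)+Z(\log w+\gamma_e). \tag{3}$$

The factor $\log w+\gamma_e$ has mean $0$ and variance $\pi^2/6$. To first order, CMS is therefore the quantile coupling plus noise.

Both couplings satisfy

$$\sup_{1\le\beta\le3/2}\big\|\partial_\beta\log|Z(\beta)|\big\|_r<\infty\qquad\text{for every }r<\infty. \tag{4}$$

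For CMS, the derivative is bounded by $C(1+|\log w|+|\log\cos u|)$. The quantile coupling minimizes $\|\log|Z(\beta')|-\log|Z(\beta)|\|_r$ for $r\ge1$, by monotone rearrangement. It therefore inherits (4) by Fatou's lemma.

Under either coupling, put $\dot x_j=\sum_iA_i\dot Z_{ij}$. For a regular estimator, $\hat H_\Delta$ and $\hat T_\Delta$ converge almost surely, as $\Delta\to0$, to

$$\hat H_0=-\sum_j\partial_j\Phi_1(x)\,\dot x_j-\partial_\beta\Phi_\beta(x)\big|_{\beta=1}. \tag{5}$$

We write $\hat H_0^{Q}$ or $\hat H_0^{CMS}$ to indicate the coupling. Since $(x,\dot x)$ is itself a linear sketch with $2k$ counters, (5) can be used directly.

### 2.2 Our Recommended Estimator

Let $\ell(z)=\log(1+z^2)$. The **softened geometric mean** is $\Phi_\beta(y)=\log s$, where $s>0$ is the unique solution of

$$\frac1k\sum_j\ell(y_j/s)=c_\beta,\qquad c_\beta=E\,\ell(Z(\beta))=2\int_0^\infty(1-e^{-t^\beta})\frac{e^{-t}}t\,dt. \tag{6}$$

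This family is regular. We have $c_1=\log4$ and $\partial_\beta c_\beta|_{\beta=1}=-\kappa$, where $\kappa=\gamma_e+\log2$. Implicit differentiation of (6) gives the following algorithm.

1. With i.i.d. standard Cauchy $Z_{ij}$, maintain $x_j=\sum_iA_iZ_{ij}$ and $\dot x_j=\sum_iA_iv(Z_{ij})$.
2. Solve $\frac1k\sum_j\ell(x_j/s)=\log4$ for $s$.
3. Return

$$\hat H_0=-\frac1{M(s)}\Big(\kappa+\frac1k\sum_j\frac{2x_j\dot x_j}{s^2+x_j^2}\Big),\qquad M(s)=\frac1k\sum_j\frac{2x_j^2}{s^2+x_j^2}. \tag{7}$$

## 3 The Softened Geometric Mean Estimator

### 3.1 Conditional Moments of the Sketch

In this subsection we consider one column under the quantile coupling. Since $v$ is odd, we may take $x=\sum_ip_iZ_i$ and $\dot x=\sum_ip_iv(Z_i)$. Although $\dot x$ has no mean, it has two finite conditional moments given $x$. With $Z$ standard Cauchy, define

$$\omega(p,x)=\operatorname{Var}\Big(\arctan\frac{x-(1-p)Z}p\Big).$$

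**Lemma 1** *We have $E(\dot x\mid x)=v(x)-Hx$ and $E(\sum_ip_i^2Z_i^2\mid x)=1+x^2-P_2$. The conditional variance is*

$$\tau^2(x):=\operatorname{Var}(\dot x\mid x)=(1+x^2)\Big(V+\sum_ip_i\,\omega(p_i,x)\Big)-\frac{\pi^2}6(1-P_2). \tag{8}$$

*The function $\tau^2$ is continuous and satisfies*

$$V\le\frac{\tau^2(x)}{1+x^2}\le V+\frac{\pi^2}4. \tag{9}$$

*If $A$ has at least three nonzero entries, then $\tau^2(0)>0$.*

*Proof.* We treat the more general sum $\sum_iU_i$, where $U_i=p_i(v(Z_i)+d_iZ_i)$ for arbitrary constants $d_i$. Put $b_i=L_i-d_i$ and $\bar b=\sum_ip_ib_i$. Let $\zeta(z)=\gamma_e+\log(1+\mathrm iz)$ and $a=\operatorname{Re}\zeta$. For real $b$ and $z$, expansion gives

$$(v(z)-bz)^2=(1+z^2)(a(z)+b)^2-\operatorname{Re}\big[(1-\mathrm iz)(\zeta(z)+b)^2\big]. \tag{10}$$

By (2), the density of $p_iZ_i$ weighted by $U_i$ is an $L^2$ function with Fourier transform

$$\mathrm i\,p_i\operatorname{sgn}(t)(\log|t|-b_i)e^{-p_i|t|}.$$

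Convolving with the other coordinates gives $E(U_i\mid x)=p_i(v(x)-b_ix)$.

For $i\ne j$, the function $f(x)E(U_iU_j\mid x)$ has transform $-p_ip_j(\log|t|-b_i)(\log|t|-b_j)e^{-|t|}$. We invert it using

$$\int_0^\infty e^{-t(1+\mathrm ix)}\log t\,dt=-\frac{\zeta}{1+\mathrm ix},\qquad \int_0^\infty e^{-t(1+\mathrm ix)}\log^2t\,dt=\frac{\zeta^2+\pi^2/6}{1+\mathrm ix},$$

where $\zeta=\zeta(x)$. The result is

$$E(U_iU_j\mid x)=-p_ip_j\Big(\operatorname{Re}\big[(1-\mathrm ix)(\zeta+b_i)(\zeta+b_j)\big]+\frac{\pi^2}6\Big). \tag{11}$$

For the diagonal terms, let $Y=(x-(1-p_i)Z)/p_i$. The convolution formula reads

$$f(x)\,E(g(Z_i)\mid x)=p_i^{-1}E\,(gf)(Y).$$

By the Poisson integral formula, a function analytic in the closed lower half-plane, with at most polylogarithmic growth, has mean at $Y$ equal to its value at the point where $1+\mathr{i}z=(1+\mathrm ix)/p_i$. In particular, $E\zeta(Y)=\zeta(x)+L_i$ and $E\zeta(Y)^2=(E\zeta(Y))^2$. The second identity shows that $a(Y)$ and $\arctan Y$ have the same variance. Applying (10) with $b=-d_i$ now gives

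$$E(U_i^2\mid x)=p_i(1+x^2)\big[(a(x)+b_i)^2+\omega(p_i,x)\big]-p_i^2\operatorname{Re}\big[(1-\mathrm ix)(\zeta+b_i)^2\big]. \tag{12}$$

Sum (11) and (12), and subtract $(v(x)-\bar bx)^2$ using (10). We obtain (8) with $V$ replaced by $\sum_ip_i(b_i-\bar b)^2$.

The choice $d_i=0$ proves (8). The choice $d_i=L_i$ shows that $\tau^2(x)-V(1+x^2)$ is itself a conditional variance. Together with $\omega\le\pi^2/4$, this proves (9). Continuity follows from that of $\omega$.

The identity $\pi z^2f(z)=1-\operatorname{Re}(1+\mathrm iz)^{-1}$ gives $E(p_i^2Z_i^2\mid x)=p_i(1+x^2)-p_i^2$ in the same way.

Finally, if $\tau^2(0)=0$, then $\sum_ip_iv(z_i)$ is constant on the hyperplane $\sum_ip_iz_i=0$. With three or more coordinates, this forces $v'(z_1)=v'(z_2)$ for all $z_1,z_2$. But $v$ is not affine. $\square$

### 3.2 Theoretical Analysis

Let $\operatorname{Li}_2(z)=\sum_{n\ge1}z^n/n^2$ and $\lambda=2-\kappa$. Define

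$$\chi(p)=2\operatorname{Li}_2(1-p)+\frac{p\log(1/p)}{1-p}-1-\frac{\pi^2}{12}(1-p),\qquad \chi(1)=0,$$

$$\nu=2+\frac{\pi^2}{12}+\lambda+\frac{\lambda^2}2\Big(\frac{\pi^2}6-1\Big)=3.7237\ldots$$

**Theorem 1** *There are an absolute constant $k_0$ and a sequence $\epsilon_k\to0$ such that, for all $k\ge k_0$, all $D$ and all nonzero $A\in\mathbb R^D$, the estimator (7) satisfies*

$$\big|k\,E(\hat H_0^Q-H)^2-\mathcal V\big|\le\epsilon_k(1+V),\qquad \mathcal V=2V+\sum_ip_i\chi(p_i)+\nu\ \le\ 2V+5.2 .$$

*Under the CMS coupling, the same error bound holds with $\mathcal V+\frac{\pi^2}{12}(4-P_2)$ in place of $\mathcal V$. Under both couplings, $\hat H_\Delta\to\hat H_0$ in $L^2$ as $\Delta\to0$, for fixed $A$ and $k\ge k_0$.*

For a long vector with entries of equal magnitude, the two constants are about $5.19$ and $8.48$.

*Proof.* By Lemma 1 and exchangeability of the columns,

$$k\,E(\hat H_0^Q-H)^2=E\big[J^2\tau^2(x_1)\big]+k\,EB^2, \tag{13}$$

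where

$$J=\frac{2x_1}{M(s)(s^2+x_1^2)},\qquad B=\frac1{M(s)}\Big(\kappa+\frac1k\sum_j\frac{2x_jv(x_j)}{s^2+x_j^2}\Big).$$

Both $J$ and $B$ are functions of a standard Cauchy sample. Their laws do not depend on $A$, which is the source of the uniformity.

**Crude bounds.** Some term in (6) is at least $c_\beta$, and at least half the terms are at most $2c_\beta$. This gives the first two of the bounds

$$kM(s)\ge c,\qquad P(s<t)\le(Ct)^{k/2},\qquad \frac{2|z|}{s^2+z^2}\le\frac{4\max(1,1/s)}{1+|z|}, \tag{14}$$

and the third is elementary.

Let $\mathcal E=\{1/2\le s\le2,\ M(2)\ge1/2\}$. Since $EM(2)=2/3$ and $\ell(x_1)$ has an exponential moment, Chernoff's bound shows that $P(\mathcal E^c)$ is exponentially small in $k$. By (14), the fourth moments of $B$ and $J(1+|x_1|)$ are at most polynomial in $k$ for $k\ge k_0$. Hence $\mathcal E^c$ contributes $o(1)(1+V)$ to (13).

**The first term of (13).** As $k\to\infty$, both $s$ and $M(s)$ tend to $1$ almost surely. On $\mathcal E$, the quantity $J^2(1+x_1^2)$ is bounded. By (9) and bounded convergence, the first term equals $E[\ell'(x)^2\tau^2(x)]+o(1)(1+V)$, uniformly in $A$.

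To evaluate this, put $\theta=2\arctan x$, which is uniform on $(-\pi,\pi)$, and $\xi=e^{-\mathrm i\theta}$. Then

$$\ell'(x)=\sin\theta,\qquad \ell'(x)^2(1+x^2)=2-2\cos\theta,\qquad \frac2{1+\mathrm ix}=1+\xi.$$

The Fourier series of $\theta^2$ gives $\arctan^2z=\frac{\pi^2}{12}+\operatorname{Re}\operatorname{Li}_2\big(1-\frac2{1+\mathrm iz}\big)$. The Poisson formula in Lemma 1 therefore yields

$$\omega(p,x)=\operatorname{Re}G(\xi),\qquad G(\xi)=\operatorname{Li}_2(1-p-p\xi)-\operatorname{Li}_2(-\xi).$$

Consequently,

$$E\big[(2-2\cos\theta)\,\omega(p,x)\big]=2G(0)-G'(0)=2\operatorname{Li}_2(1-p)+\frac{p\log(1/p)}{1-p}-1.$$

Substitution into (8) gives $E[\ell'^2\tau^2]=2V+\sum_ip_i\chi(p_i)$. Moreover,

$$\chi'(p)=\frac{\pi^2}{12}-\sum_{n\ge0}\Big(\frac2{n+1}-\frac1{n+2}\Big)(1-p)^n<0,$$

so $0\le\chi\le\chi(0+)=\pi^2/4-1$. Note that $\pi^2/4-1+\nu<5.2$.

**The second term of (13).** We have $\zeta(x)=\kappa+\sum_{n\ge1}(-\xi)^n/n$, together with

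$$\ell'v=\operatorname{Re}[(\xi-1)\zeta],\qquad \ell=2\operatorname{Re}\zeta-2\gamma_e.$$

Thus $E\ell'v=-\kappa$. The derivative of $2xv(x)/(s^2+x^2)$ with respect to $\log s$ is bounded and Lipschitz in $s\in[1/2,2]$, uniformly in $x$. At $s=1$ it equals $-(1+\cos\theta)\ell'v$, whose mean is $(\kappa-1)/2$.

On $\mathcal E$, the mean value theorem gives

$$\log s=\frac1{kM(\bar s)}\sum_j(\ell(x_j)-c_1)$$

for some $\bar s$ between $1$ and $s$. Apply the mean value theorem also to the numerator of $B$. It follows that $\sqrt kB1_{\mathcal E}$ is bounded in $L^4$, and that

$$\sqrt kB=\frac1{\sqrt k}\sum_j\big(r(x_j)-Er\big)+o_P(1),\qquad r=\ell'v+\frac{\kappa-1}2\,\ell.$$

The coefficient of $\cos\theta$ in $r$ is $2$. For $n\ge2$, the coefficient of $\cos n\theta$ is $(-1)^{n-1}\big(\frac1{n-1}+\frac\lambda n\big)$. Parseval's identity gives $kEB^2\to\operatorname{Var}r=\nu$.

**The CMS coupling.** By (3) and Lemma 1, the conditional mean of $\dot x$ is unchanged. Its conditional variance increases by $\frac{\pi^2}6(1+x^2-P_2)$. Averaging against $\ell'^2$ gives $\frac{\pi^2}{12}(4-P_2)$.

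**The limit $\Delta\to0$.** Fix $A$ and $k$, and let $x_j(\beta)=\sum_iA_iZ_{ij}(\beta)$. The bounds (14) hold uniformly in $\beta$, so

$$\Big|\frac d{d\beta}\Phi_\beta(x(\beta))\Big|\le C+C\max(1,1/s)\sum_{i,j}\frac{|Z_{ij}(\beta)|}{1+|x_j(\beta)|}\,\big|\partial_\beta\log|Z_{ij}(\beta)|\big|.$$

Each fraction is bounded in $L^{5/2}$. Indeed, $f_\beta\le Cf$ reduces this to the Cauchy case, where

$$E\big[(1+|x_j|)^{-5/2}\mid Z_{ij}=z\big]\le C(1+|z|)^{-2}.$$

By (4), (14) and Hölder's inequality, the derivative is bounded in $L^{9/4}$ for $k\ge k_0$. Its average over $[1,\alpha]$ is $-\hat H_\Delta/\alpha$. The almost sure convergence in (5) therefore holds in $L^2$. $\square$

## 4 General Couplings and Estimators

**Theorem 2** *Let $A$ have at least three nonzero entries, let $k\ge1$, and let $\Phi$ be regular. For each $\Delta$, choose any coupling, possibly depending on $A$, $k$ and $\Phi$. Then, with infinite values allowed,*

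$$\liminf_{\Delta\downarrow0}\operatorname{Var}(\hat H_\Delta)\ \ge\ \operatorname{Var}(\hat H_0^Q)\ \ge\ E\sum_j(\partial_j\Phi_1)^2\,\tau^2(x_j)\ \ge\ \frac{2V}k. \tag{15}$$

*Moreover,*

$$\operatorname{Var}(\hat H_0^{CMS})=\operatorname{Var}(\hat H_0^Q)+\frac{\pi^2}6E\sum_j(\partial_j\Phi_1)^2(1+x_j^2-P_2)\ \ge\ \operatorname{Var}(\hat H_0^Q)+\frac{\pi^2}{6k}. \tag{16}$$

### 4.1 Theoretical Analysis

Every coupling can be written as $Z'=Q_\alpha(\tilde Z)$, where $Z$ and $\tilde Z$ are both standard Cauchy. We first show that bounded variance forces $\tilde Z$ to lie within $O(\Delta)$ of $Z$, locally and up to a global sign. We then show that this remaining freedom cannot lower the limiting variance.

For $R\ge2$, put $\delta_R(z,\tilde z)=0$ if $|z|$ and $|\tilde z|$ are both below $1/R$ or both above $R$. Otherwise put $\delta_R(z,\tilde z)=\min(1,|z-\tilde z|)$.

**Lemma 2** *Let $A$ have at least three nonzero entries. Let $\varphi$ and $\psi_\Delta$ be uniformly bounded even functions, nondecreasing on $(0,\infty)$. Suppose that $\varphi$ is not almost everywhere constant and that, along a sequence $\Delta\to0$,*

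$$\psi_\Delta\to\varphi\ \text{ a.e.},\qquad \|\psi_\Delta(y_1)-\varphi(x_1)\|_2=O(\Delta),\qquad P(Z\tilde Z>0)\ge\tfrac12 .$$

*Then $E\,\delta_R(Z,\tilde Z)^2=O(\Delta^2)$ for every fixed $R$.*

*Proof.* We drop the column index and take $A_1,A_2,A_3\ne0$. If $X$ has a symmetric stable density $g$, then for $t>0$,

$$\frac d{dt}E\varphi(t+X)=\int_0^\infty\big(g(r-t)-g(r+t)\big)\,d\varphi(r). \tag{17}$$

This is nonnegative by unimodality, and it is positive when $X$ is Cauchy. The same formula holds for $\psi_\Delta$.

**Magnitudes.** The conditional expectation of $\psi_\Delta(y)-\varphi(x)$ given the first pair is $m_\Delta(\tilde Z_1)-m(Z_1)$, where

$$m(z)=E\varphi\Big(A_1z+\sum_{i\ge2}A_iZ_i\Big),\qquad m_\Delta(z)=E\psi_\Delta\Big(A_1Q_\alpha(z)+\sum_{i\ge2}A_iZ_i'\Big).$$

Both functions are even and nondecreasing in $|z|$, and $m'>0$ on $(0,\infty)$. The stable densities and their derivatives converge in $L^1$ as $\Delta\to0$, so $m_\Delta\to m$ locally in $C^1$.

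Let $\rho(z)$ be $|z|$ clipped to $[1/(2R),2R]$. For some $c>0$ and all small $\Delta$, both $m-c\rho$ and $m_\Delta-c\rho$ are nondecreasing in $|z|$.

Consider the bilinear form

$$\mathcal B(g,h)=E\,g(Z)h(Z)-E\,g(Z)h(\tilde Z).$$

By the rearrangement inequality, it is nonnegative on nondecreasing functions of $|z|$. Hence

$$O(\Delta^2)\ge E\big(m_\Delta(\tilde Z)-m(Z)\big)^2\ge2\mathcal B(m,m_\Delta)\ge2c^2\mathcal B(\rho,\rho)=c^2E\big(\rho(Z)-\rho(\tilde Z)\big)^2 .$$

Since $\delta_R(|z|,|\tilde z|)\le2R\,|\rho(z)-\rho(\tilde z)|$, we obtain

$$E\,\delta_R(|Z|,|\tilde Z|)^2=O(\Delta^2)\qquad\text{for every }R. \tag{18}$$

**Signs.** Take $R\ge10$ and a small $\eta\le1/R$. Define the events

$$B_\pm=\{1/R\le|Z|\le R,\ |\tilde Z\mp Z|\le\eta\}.$$

By (18) and $P(Z\tilde Z>0)\ge1/2$, we have $P(B_+)\ge1/4$ for small $\Delta$.

Now condition on the first two pairs. By (17), the function $U(t)=E\varphi(t+\sum_{i\ge3}A_iZ_i)$ is strictly increasing in $|t|$. Its analogue for $\psi_\Delta$ converges to $U$ locally uniformly.

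Suppose the first pair lies in $B_-$ and the second in $B_+$. The conditional expectation of $\psi_\Delta(y)-\varphi(x)$ is then within $O(\eta)+o(1)$ of

$$U(-A_1Z_1+A_2Z_2)-U(A_1Z_1+A_2Z_2).$$

This difference is continuous and nonzero on $1/R\le|Z_1|,|Z_2|\le R$, so it is bounded away from zero there. For $\eta$ small enough, it follows that $P(B_-)P(B_+)=O(\Delta^2)$. Thus $P(B_-)=O(\Delta^2)$.

Finally, $\delta_{R/2}(Z,\tilde Z)\le\eta^{-1}\delta_R(|Z|,|\tilde Z|)+1_{B_-}$. Since $\delta_R$ increases with $R$, this proves the lemma. $\square$

Write $\mathbf Z=(Z_{ij})$ and $\tilde{\mathbf Z}=(\tilde Z_{ij})$. Call a function of a $D\times k$ matrix **even** if negating any one column leaves it unchanged. Let $\mathcal C$ be the space of even smooth functions with compact support in the set of matrices having no zero entry.

**Lemma 3** *Suppose $E\,\delta_R(Z,\tilde Z)^2=O(\Delta^2)$ for every $R$. If even functions $\Theta_\Delta$ converge in $L^2$ under the law of $\mathbf Z$, then for every $h\in\mathcal C$,*

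$$E\big[(\Theta_\Delta(\tilde{\mathbf Z})-\Theta_\Delta(\mathbf Z))\,h(\mathbf Z)\big]=o(\Delta).$$

*Proof.* Since $\mathbf Z$ and $\tilde{\mathbf Z}$ have the same law, the expression equals

$$E\big[\Theta_\Delta(\tilde{\mathbf Z})(h(\mathbf Z)-h(\tilde{\mathbf Z}))\big].$$

For $R$ large, $|h(\mathbf z)-h(\tilde{\mathbf z})|\le C\sum_{ij}\delta_R(z_{ij},\tilde z_{ij})$. Hence $\|h(\mathbf Z)-h(\tilde{\mathbf Z})\|_2=O(\Delta)$. As $\mathcal C$ is dense among even $L^2$ functions, it suffices to prove the claim with $\Theta_\Delta$ replaced by a fixed $g\in\mathcal C$.

Choose $R$ so that $1/R<|z_{ij}|<R$ on the supports of $g$ and $h$. Let $[t]$ denote $t$ clipped to $[-1,1]$. Taylor's formula and independence of the pairs give

$$E\big[g(\tilde{\mathbf Z})(h(\mathbf Z)-h(\tilde{\mathbf Z}))\big]=\sum_{ij}E\big(G_{ij}(\tilde Z)\,[Z-\tilde Z]\big)+O(\Delta^2),$$

where $G_{ij}(t)=E[(g\,\partial_{ij}h)(\mathbf Z)\mid Z_{ij}=t]$.

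Each $G_{ij}$ is smooth, odd and supported in $1/R<|t|<R$. Its primitive $\Gamma_{ij}$ is therefore even, constant on $|t|\le1/R$, and constant on $|t|\ge R$. It follows that

$$G_{ij}(\tilde z)[z-\tilde z]=\Gamma_{ij}(z)-\Gamma_{ij}(\tilde z)+O\big(\delta_R(z,\tilde z)^2\big).$$

The first two terms on the right have equal expectations, so the whole sum is $O(\Delta^2)$. $\square$

*Proof of Theorem 2.* **The first inequality.** Suppose that $\operatorname{Var}(\hat H_\Delta)\to\sigma^2<\infty$ along a sequence. By (R2), we may replace $Z'$ by $-Z'$ if necessary, so that $P(Z\tilde Z>0)\ge1/2$. There are constants $e_\Delta$ with

$$\|\Phi_\alpha(y)-e_\Delta-\Phi_1(x)\|_2=(\sigma+o(1))\Delta.$$

Let $y_j^*=\sum_iA_iQ_\alpha(Z_{ij})$. Then $y^*$ has the law of $y$, and $\Phi_\alpha(y^*)\to\Phi_1(x)$ almost surely. Therefore $e_\Delta\to0$.

Let $\Omega$ be the set of matrices with no zero entry whose image $x$ lies in the smoothness set of (R3) at $\beta=1$. It is open and has full measure, and by (R2) we may take it invariant under column negation.

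Fix $h\in\mathcal C$ supported in $\Omega$, with $Eh(\mathbf Z)=0$. Choose $N$ larger than $1+|\Phi_1|$ on the support of $h$. Clip $\Phi_1$ and $\Phi_\alpha-e_\Delta$ to $[-N,N]$, and call the results $\bar\Phi$ and $\bar\Psi_\Delta$. Clipping is a contraction, so

$$\|\bar\Psi_\Delta(y)-\bar\Phi(x)\|_2\le(\sigma+o(1))\Delta. \tag{19}$$

By (R1), $\bar\Phi$ is not almost everywhere constant. By (R2), the function $\varphi(t)=E(\bar\Phi\mid x_j=t)$ is then nonconstant for some $j$. Put $\psi_\Delta(t)=E(\bar\Psi_\Delta\mid y_j=t)$. By (R3) and bounded convergence, $\psi_\Delta\to\varphi$ almost everywhere. Conditioning (19) on column $j$ supplies the remaining hypothesis of Lemma 2.

We may therefore apply Lemma 3 with $\Theta_\Delta(\mathbf Z)=\bar\Psi_\Delta(y^*)$, for which $\Theta_\Delta(\tilde{\mathbf Z})=\bar\Psi_\Delta(y)$. This gives

$$\frac1\Delta E\big[(\bar\Psi_\Delta(y)-\bar\Phi(x))h\big]=\frac1\Delta E\big[(\bar\Psi_\Delta(y^*)-\bar\Phi(x))h\big]+o(1).$$

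For small $\Delta$, no clipping occurs on the right where $h\ne0$. The constant $e_\Delta$ disappears because $Eh=0$. By (R3), the right side tends to $-E[\hat H_0^Qh]$. Together with (19), this proves

$$\big|E[\hat H_0^Qh]\big|\le\sigma\|h\|_2 .$$

The function $\hat H_0^Q$ is even and continuous on $\Omega$, and $h$ was an arbitrary even test function of mean zero. By the Riesz representation theorem, $\hat H_0^Q$ is a constant plus a function of $L^2$ norm at most $\sigma$. Hence $\operatorname{Var}(\hat H_0^Q)\le\sigma^2$.

**The remaining claims.** The third expression in (15) is the expected conditional variance of (5) given $x$. By (R1), $\sum_jx_j\partial_j\Phi_1=1$. The Cauchy–Schwarz and Jensen inequalities give

$$E\sum_j(\partial_j\Phi_1)^2(1+x_j^2)\ \ge\ E\Big(\sum_j\frac{x_j^2}{1+x_j^2}\Big)^{-1}\ \ge\ \frac2k. \tag{20}$$

With (9), this completes the proof of (15).

For the identity in (16), condition on $\mathbf Z$ and use (3) and Lemma 1. The inequality follows from $P_2\le1$ and $\sum_j(x_j\partial_j\Phi_1)^2\ge1/k$. $\square$

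Equality in the first step of (20) requires $\partial_j\Phi_1$ to be proportional to $x_j/(1+x_j^2)$, that is, to $\ell'(x_j)$. This is the reason for choosing (6).

### 4.2 Consequences for Earlier Estimators

The fractional power estimator is

$$\Phi_\beta(y)=\frac1\gamma\log\frac{\sum_j|y_j|^\gamma}{k\,E|Z(\beta)|^\gamma},\qquad 0<\gamma<1.$$

We let $\gamma=0$ denote the geometric mean. In all these cases,

$$|\partial_j\Phi_1|=\frac{|x_j|^{\gamma-1}}{\sum_l|x_l|^\gamma}.$$

**Corollary 1** *Let $A$ have at least three nonzero entries, and use any couplings.*

1. *If $0\le\gamma\le1/2$ and $k\ge2$, then $\operatorname{Var}(\hat H_\Delta)\to\infty$ as $\Delta\to0$. Under CMS, also $\operatorname{Var}(\hat T_\Delta)\to\infty$.*
2. *If $1/2<\gamma<1$ and $V>0$, then $k\liminf_{\Delta\downarrow0}\operatorname{Var}(\hat H_\Delta)\to\infty$ as $k\to\infty$.*
3. *If $\Phi$ is regular and $\Phi_1$ is the Cauchy maximum likelihood estimator, then $\liminf_{k\to\infty}k\liminf_{\Delta\downarrow0}\operatorname{Var}(\hat H_\Delta)\ge4V$.*

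*Proof.* For the first claim, $\tau^2(0)>0$ and $|x|^{2\gamma-2}$ is not integrable at $0$. The third expression in (15) is therefore infinite. Under CMS, $\hat T_\Delta\to\hat H_0^{CMS}$ almost surely, so the statement about $\hat T_\Delta$ follows from (16) and Fatou's lemma.

For the other two claims, combine (15) with (9) and Fatou's lemma. In the second case, $k|\partial_1\Phi_1|\to|x_1|^{\gamma-1}/E|Z|^\gamma$, and $E|Z|^{2\gamma}=\infty$.

In the third case, the likelihood equation is $\sum_jx_j^2/(s^2+x_j^2)=k/2$. Thus $k\,\partial_1\Phi_1\to8x_1/(1+x_1^2)^2$, and $E[64Z^2/(1+Z^2)^3]=4$. $\square$

So the efficient estimator of a single moment loses a factor of at least two in the coefficient of $V$.

At $\gamma=1/2$, the integral in the first claim diverges only logarithmically. This may explain the flat error curves observed in [12]. The limit estimator is still asymptotically normal, at a slower rate.

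**Theorem 3** *Let $\gamma=1/2$ and fix any nonzero $A$. Under either the CMS or the quantile coupling, as $k\to\infty$,*

$$\sqrt{\frac k{\log^3k}}\,\big(\hat H_0-H\big)\ \Longrightarrow\ N\Big(0,\frac1{3\pi}\Big).$$

*Proof.* Let $\mu(\beta)=E|Z(\beta)|^{1/2}$, so that $\mu(1)=\sqrt2$. Define

$$N_j=\dot x_j-v(x_j)+Hx_j,\qquad W(z)=|z|^{1/2}\Big(\frac{v(z)}z-\frac{2\mu'(1)}{\mu(1)}\Big).$$

By (5),

$$\hat H_0-H=-\frac{\sum_jW(x_j)+\sum_j\operatorname{sgn}(x_j)|x_j|^{-1/2}N_j}{\sum_j|x_j|^{1/2}}.$$

By Lemma 1 and (3), the second sum has conditional mean zero given $x$. Its conditional variance is at most $C\sum_j(|x_j|+|x_j|^{-1})=O_P(k\log k)$. That sum is therefore $O_P(\sqrt{k\log k})$.

Differentiating $\mu$ through the CMS formula shows that $EW(Z)=0$. The function $W$ is locally bounded, and $W(z)\sim-|z|^{1/2}\log|z|$ at infinity. Hence

$$E\big[W^2;\,|W|\le t\big]\sim\frac{16}{3\pi}\log^3t .$$

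This is slowly varying, so $W(Z)$ lies in the domain of attraction of the normal law [3, Section XVII.5], with norming $\big(\frac2{3\pi}k\log^3k\big)^{1/2}$. The denominator is $(\sqrt2+o_P(1))k$, and the result follows. $\square$

## 5 Conclusion

Entropy estimation from correlated stable projections involves two design choices, the coupling and the norm estimator. For regular estimators and vectors with at least three nonzero entries, these choices separate as $\Delta\to0$. The derivative of the quantile coupling is optimal whatever the estimator. The softened geometric mean then attains the best possible coefficient of the varentropy, namely $2$.

The lower bound concerns regular estimators of the form (1), with $A$ and $k$ fixed as $\Delta\to0$. It does not cover other uses of the pairs $(x_j,y_j)$, or other linear sketches. Within this class, the optimal normalized variance for large $k$ lies between $2V$ and $2V+5.2$. We have not determined the additive term.
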